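# Regularized Sample Average Approximation Without Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized sample average approximation (SAA) method of Meng and Xu for two stage stochastic programs whose second stage has several solutions. Their convergence theorem assumes bounded second stage multipliers, which can fail even for a linear objective. We replace this assumption by a Lipschitz property of the unregularized problem. For box constrained variational inequalities with a continuous $P_0$ mapping, the regularized solutions inherit any Lipschitz constant that the solution sets have on all subboxes and under all constant shifts. Suppose that such a constant exists, that the regularized solutions converge, and that an integrability condition holds. Then, with probability 1, accumulation points of SAA stationary points satisfy a necessary optimality condition, however fast the regularization vanishes. They are classical stationary points if the mapping is smooth and definable and the decision enters through a random vector with a density. For a smooth definable $P_0$ mapping, the Lipschitz property on bounded sets is necessary and sufficient for this conclusion to hold in all programs on bounded boxes generated by bounded random translations of the mapping.

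**Key words.** sample average approximation, Tikhonov regularization, $P_0$-variational inequality, nonisolated solutions, stationary points

**AMS subject classifications.** 90C15, 90C31, 90C33

## 1. Introduction

This paper is concerned with the stochastic program

$$\min_{x\in\mathcal X}\ V(x):=\mathbb E[f(x,y(x,\xi),\xi)].\tag{1}$$

Here $\mathcal X\subset\mathbb R^m$ is nonempty, compact and convex, $f$ is continuously differentiable, and $\xi$ is a random vector with values in a closed set $\Xi$. The second stage decision is $y(x,\xi)=\Pi(z(x,\xi))$, where $\Pi$ is the projection onto a box $\Upsilon\subset\mathbb R^n$ and $z(x,\xi)$ is one of the solutions of a nonsmooth equation $H(x,z,\xi)=0$. The choice $\Upsilon=\mathbb R^n$ gives a program with nonsmooth equality constraints. The choice $H=F(x,\Pi(z),\xi)+z-\Pi(z)$ gives a stochastic mathematical program with equilibrium constraints (SMPEC), in which $y\in\Upsilon$ solves

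$$F(x,y,\xi)^T(y'-y)\ge0\qquad\forall y'\in\Upsilon.\tag{2}$$

When there are several solutions, Meng and Xu [9] select one by regularization. They replace the equation by a uniquely solvable one, $R(x,z,\xi,\mu)=0$, and take the limit of its solution as $\mu\downarrow0$. Their main result [9, Theorems 4.1 and 5.4] states that stationary points of the regularized SAA programs accumulate, with probability 1 (w.p.1), at points satisfying a generalized Karush–Kuhn–Tucker (KKT) inclusion.

Their analysis assumes that the regularized solutions are Lipschitz in $x$ uniformly in $\mu$, and that the multipliers of the regularized equation stay bounded. Neither hypothesis is expressed in terms of the original problem. The second is also restrictive in the case of interest, since it forces $\nabla_yf$ to annihilate null directions of the second stage. The authors remark that they cannot guarantee it in their example when $f$ is linear. It also fails in their numerical test (Example 5.2 below).

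Later work has taken other directions. Stationary points of SAA programs are treated in [22] for unique second stage solutions and in [23] for one stage SMPECs. Chen, Sun, and Wets [2] combine regularization and sampling to approximate optimal solutions under monotone linear complementarity constraints. Tian and Royset show that uniform laws for subdifferentials can fail [17], and they prove such laws, with rates, for a fixed definable Lipschitz integrand [18].

In the deterministic setting, Schechtman [14] describes the limits of gradients of a definable family. Yang, Jiang, and Yue [24] apply this to penalty methods for optimistic and pessimistic bilevel programs. Derivatives of selected or regularized lower level solutions are studied under nondegeneracy conditions in [8, 16]. To our knowledge, it has not been determined for which equilibrium constraints the method of [9] converges with no restriction on the regularization parameters.

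Our contributions are as follows.

1. For continuous $P_0$ mappings, the regularized solutions and the unregularized solution sets have the same worst-case Lipschitz constant over subboxes and constant shifts. For $C^1$ mappings it is determined by the principal subsystems of the linearized problem (Theorem 2.5).
2. Under an integrability condition, and given that the regularized solutions converge, this property replaces both hypotheses of [9] (Theorems 4.1 and 5.1). Under definability and density assumptions the conclusion improves to $0\in\nabla V(x^*)+\mathcal N_{\mathcal X}(x^*)$. For bounded semialgebraic data with bounded densities we also bound the residual (Theorem 4.2).
3. For a definable $C^1$ $P_0$ mapping, the Lipschitz property is necessary and sufficient for unrestricted convergence in the family of programs that the mapping generates. If it fails, there is a program in which every feasible point is a limit of SAA local minimizers once $\mu$ decreases fast enough (Theorem 5.4).

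Necessity concerns this family and not each individual program. It does not exclude convergence when $\mu$ decreases slowly, which is how jumps are handled in [20].

Section 2 analyzes the regularization, and section 3 introduces the stationarity conditions. Section 4 treats the SAA programs. Section 5 applies the results to SMPECs and proves necessity. Three lemmas are proved in the appendix.

## 2. Preliminaries and a regularization scheme

Gradients are row vectors, $\partial$ is the Clarke generalized Jacobian, $\mathcal N$ is the normal cone, and $\mathbb D(A,B):=\sup_{a\in A}\operatorname{dist}(a,B)$. A *box* is a product of closed intervals with endpoints $-\infty\le a_i<b_i\le\infty$. We fix an open convex set $U\supset\mathcal X$. For $S\subset\{1,\dots,n\}$, $M_{SS}$ is a principal submatrix of $M$, $K_S$ consists of the rows of $K$ in $S$, and $\mathbf 1_S$ is the indicator vector. The empty matrix has determinant 1.

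### 2.1. Preliminaries

A mapping $F$ is a *$P_0$-function* if for $y\ne y'$ there is an $i$ with $y_i\neq y_i'$ and $(y_i-y_i')(F_i(y)-F_i(y'))\ge0$. The Jacobian of a $C^1$ $P_0$-function on a box has nonnegative principal minors [10].

*Definable* means definable in a fixed o-minimal expansion of the real field. Semialgebraic functions are examples. We use the following facts [6].

- (D1) First order formulas in definable data give definable sets. These sets are Borel, and their boundaries have lower dimension and measure zero.
- (D2) A definable function of one variable is piecewise monotone. The number of pieces is finite, and it is bounded within a definable family.
- (D3) A definable function on an open set is $C^1$ on an open subset of full measure.

Formulas like the next one are known for weighted least squares [1] and for symmetric positive definite matrices [11].

**Lemma 2.1.** *Let $M$ have nonnegative principal minors and let $D$ be a positive diagonal matrix. Then $M+D$ is nonsingular. Suppose that for each $S$ there is a vector $d^S$, vanishing off $S$, with $(Md^S)_S=b_S$. Then $(M+D)^{-1}b$ is a convex combination of those $d^S$ for which $\det M_{SS}>0$.*

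*Proof.* Put $\pi_S:=\prod_{j\notin S}D_{jj}$. Expanding by columns gives $\det(M+D)=\sum_S\pi_S\det M_{SS}>0$. The same expansion of the numerators in Cramer's rule gives

$$\operatorname{adj}(M+D)\,b=\sum_{S\neq\emptyset}\pi_S\operatorname{adj}(M_{SS})\,b_S=\sum_S\pi_S\det(M_{SS})\,d^S,$$

where vectors indexed by $S$ are extended by zeros. Dividing by the determinant proves the claim. ∎

### 2.2. A regularization scheme

We need only part of [9, Definition 2.1].

**Definition 2.2.** A *regularization* of $H$ is a continuous mapping $R$ on $U\times\mathbb R^n\times\Xi\times[0,\mu_0)$ with two properties. It equals $H$ at $\mu=0$. For $\mu>0$, the equation $R=0$ has a unique solution $\tilde z(x,\xi,\mu)$, which is continuous and is locally Lipschitz in $x$.

For (2) we use the smoothed Tikhonov scheme of [12] and [9, section 5]. Let $\phi(s):=(s+\sqrt{s^2+4\mu^2})/2$, with $\phi(-\infty):=0$, and set

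$$p_{\mu,i}(z):=z_i+\phi(a_i-z_i)-\phi(z_i-b_i),\qquad R:=F(x,p_\mu(z),\xi)+(1+\mu)z-p_\mu(z).\tag{3}$$

Each $p_{\mu,i}$ is an increasing diffeomorphism of $\mathbb R$ onto $(a_i,b_i)$. Its derivative is $\phi'(z_i-a_i)-\phi'(z_i-b_i)\in(0,1]$, and $|p_{\mu,i}-\Pi_i|\le\mu$. In the variable $p=p_\mu(z)$, the equation $R=0$ reads

$$F(x,p,\xi)+\beta(p)=0,\qquad\beta_i(t):=(1+\mu)p_{\mu,i}^{-1}(t)-t.\tag{4}$$

Each $\beta_i$ maps $(a_i,b_i)$ onto $\mathbb R$ and has positive derivative. We denote the solution of (4) by $\tilde p$.

**Lemma 2.3.** *Let $F$ be continuous and a $P_0$-function of $y\in\Upsilon$, and let $R$ be given by (3).*

(i) *For $\mu>0$, the solution $\tilde z$ exists, is unique, and is continuous. It is $C^1$ in $x$ if $F$ is $C^1$ in $(x,y)$.*

(ii) *The limit of $\tilde z(x,\xi,\mu)$ as $\mu\downarrow0$ exists if $\Upsilon$ is bounded and $F(x,\cdot,\xi)$ is definable. It also exists if $F(x,\cdot,\xi)$ is monotone and (2) is solvable.*

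These facts are essentially standard. The appendix proves them in the form needed here.

### 2.3. Lipschitz continuity of the regularized solutions

In this subsection $\xi$ is fixed and omitted. Let $\operatorname{SOL}(x;B,q)$ be the solution set of (2) with $\Upsilon$ replaced by a box $B$ and $F$ by $F+q$. Let $\tilde p(x;B,q,\mu)$ be the corresponding solution of (4).

**Definition 2.4.** $F$ is *$L$-stable* on $U\times\Upsilon$ if, for every bounded box $B\subset\Upsilon$, every $q\in\mathbb R^n$, and all $x,x'\in U$,

$$\mathbb D\big(\operatorname{SOL}(x;B,q),\operatorname{SOL}(x';B,q)\big)\le L\|x-x'\|.$$

No continuity in $q$ is required. This matters, because for $C^1$ data Lipschitz behavior in $q$ forces solutions to be isolated [5].

**Theorem 2.5.** *Let $F$ be continuous on $U\times\Upsilon$ and a $P_0$-function of $y$, and let $L\ge0$. The following are equivalent:*

(a) *$F$ is $L$-stable.*

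(b) *$\tilde p(\cdot\,;B,q,\mu)$ is $L$-Lipschitz on $U$ for every box $B\subset\Upsilon$, every $q$, and every $\mu>0$.*

*If $F$ is $C^1$, with $M:=\nabla_yF$ and $K:=\nabla_xF$, they are also equivalent to the following:*

(c) *At each point of $U\times\Upsilon$, and for all $S$ and $h\in\mathbb R^m$, the system*

$$M_{SS}\,d=-K_Sh\tag{5}$$

*has a solution with $\|d\|\le L\|h\|$.*

*Proof.* (a)⇒(b). We approximate $\beta$ by a staircase, so that (4) becomes locally an unregularized problem on a small box. Absorb $q$ into $F$. Fix $x,x'\in U$ and $\varepsilon>0$, and let $y:=\tilde p(x)$.

For a coordinate $i$ and $j\in\mathbb Z$, put $c_j:=\beta_i(y_i)+j\varepsilon$ and $t_j:=\beta_i^{-1}(c_j)$. Define

$$\Sigma_i:=\bigcup_{j\in\mathbb Z}\big([t_j,t_{j+1}]\times\{c_j\}\big)\cup\big(\{t_j\}\times[c_{j-1},c_j]\big).$$

This set is closed, and $|s-\beta_i(t)|\le\varepsilon$ for $(t,s)\in\Sigma_i$. In the open strip $c_{j-1}<s<c_{j+1}$ it coincides with the graph of $c_j+\mathcal N_{[t_j,t_{j+1}]}$. These strips cover the plane.

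Let $x_\tau:=x+\tau(x'-x)$. Let $A$ be the set of $\tau\in[0,1]$ for which some $w\in B$ satisfies

$$(w_i,-F_i(x_\tau,w))\in\Sigma_i\ \text{ for all } i,\qquad\|w-y\|\le L\tau\|x'-x\|.$$

Then $0\in A$, and $A$ is closed by compactness. Suppose that $\tau:=\max A<1$, and let $w$ be a corresponding point. For each $i$ choose a strip containing $(w_i,-F_i(x_\tau,w))$. The associated intervals and levels form a bounded box $B'\subset B$ and a vector $c$ with $w\in\operatorname{SOL}(x_\tau;B',c)$.

For $\tau'\in(\tau,1]$, (a) gives $w'\in\operatorname{SOL}(x_{\tau'};B',c)$ with $\|w'-w\|\le L(\tau'-\tau)\|x'-x\|$. If $\tau'$ is close to $\tau$, the pairs $(w'_i,-F_i(x_{\tau'},w'))$ remain in the chosen strips, so they lie in $\Sigma_i$. Hence $\tau'\in A$, a contradiction.

Thus $1\in A$, and there is $w^\varepsilon$ with

$$\|F(x',w^\varepsilon)+\beta(w^\varepsilon)\|_\infty\le\varepsilon,\qquad\|w^\varepsilon-y\|\le L\|x'-x\|.$$

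As $\varepsilon\downarrow0$, $\beta(w^\varepsilon)$ stays bounded. Any accumulation point of $w^\varepsilon$ therefore lies in the interior of $B$ and solves (4) at $x'$. By uniqueness it equals $\tilde p(x')$, which proves (b).

(b)⇒(a). Let $B$ be bounded and $y\in\operatorname{SOL}(x;B,q)$. The point $z:=y-F(x,y)-q$ projects onto $y$. With $p_\mu$ formed for $B$, set

$$q_\mu:=p_\mu(z)-(1+\mu)z-F(x,p_\mu(z)).$$

Then $q_\mu\to q$ and $\tilde p(x;B,q_\mu,\mu)=p_\mu(z)\to y$. The points $p'_\mu:=\tilde p(x';B,q_\mu,\mu)$ lie within $L\|x'-x\|$ of $p_\mu(z)$. Their preimages under $p_\mu$ equal $(p'_\mu-F(x',p'_\mu)-q_\mu)/(1+\mu)$ and are bounded. Passing to the limit in (3) along a subsequence gives a point of $\operatorname{SOL}(x';B,q)$ within $L\|x'-x\|$ of $y$.

(a)⇒(c). Condition (c) passes to limits, so we may take $y$ in the interior of $\Upsilon$. For small $r>0$, let $B$ have sides $[y_i-r,y_i+r]$ for $i\in S$ and $[y_i,y_i+r]$ otherwise. Put $q:=\mathbf 1_{S^c}-F(x,y)$, so that $y\in\operatorname{SOL}(x;B,q)$.

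Choose $y^t\in\operatorname{SOL}(x+th;B,q)$ with $\|y^t-y\|\le Lt\|h\|$. For small $t>0$ we have $y^t_{S^c}=y_{S^c}$ and $F_S(x+th,y^t)=F_S(x,y)$. Any accumulation point of $(y^t-y)_S/t$ is the required solution.

(c)⇒(b). Differentiating (4) gives $(M+D)\nabla\tilde p\,h=-Kh$ with $D=\nabla\beta$. Lemma 2.1 yields $\|\nabla\tilde p\,h\|\le L\|h\|$, and (b) follows because $U$ is convex. ∎

Staircase curves are a classical device in monotropic programming [13], but we have not seen them used to transfer Lipschitz constants. Perturbation bounds for P-matrices are given in [3]. In Theorem 2.5 the principal submatrices may be singular and may change rank.

## 3. Stationarity conditions

### 3.1. Conditions for the regularized and the true problems

Let $R$ be any regularization and $\tilde v(x,\xi,\mu):=f(x,\Pi(\tilde z),\xi)$. Define

$$\mathcal G(x,\xi,\mu):=\operatorname{conv}\{\nabla_xf+\nabla_yf\,\Gamma Z:\ \Gamma\in\partial\Pi(\tilde z),\ Z\in\partial_x\tilde z\},$$

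with the gradients of $f$ evaluated at $(x,\Pi(\tilde z),\xi)$. The chain rule [4, Theorem 2.6.6] gives $\partial_x\tilde v\subset\mathcal G$.

If $R$ is $C^1$ and $\nabla_zR$ is nonsingular, then

$$\mathcal G=\nabla_xf+\Lambda^{\rm reg}\nabla_xR,\qquad\Lambda^{\rm reg}:=-\nabla_yf\,\partial\Pi(\tilde z)\,(\nabla_zR)^{-1}.$$

This is the set used in [9]. For the piecewise smooth regularizations of [9], $\mathcal G$ is contained in the convex hull of the set used there, by [9, Lemma 3.4], and it may be smaller. In either case the bounds of [9, Theorem 4.1], imposed on $U$, imply the bound on $\mathcal G$ below.

**Assumption 3.1.** The limit $z(x,\xi):=\lim_{\mu\downarrow0}\tilde z(x,\xi,\mu)$ exists on $U\times\Xi$, and $V$ is finite at some point of $U$. There is an integrable function $\kappa$ with $\|g\|\le\kappa(\xi)$ for all $g\in\mathcal G(x,\xi,\mu)$, $x\in U$, and $\mu\in(0,\mu_0)$.

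**Definition 3.2.** Let $\mathcal D(x,\xi)$ be the convex hull of the outer limit of $\mathcal G(x',\xi,\mu)$ as $x'\to x$ and $\mu\downarrow0$. A point $x\in\mathcal X$ is *$\mathcal D$-stationary* if

$$0\in\mathbb E[\mathcal D(x,\xi)]+\mathcal N_{\mathcal X}(x).\tag{6}$$

A point $x\in U$ is *regular* if $\mathcal D(x,\xi)$ is a singleton w.p.1.

The expectation in (6) is the compact convex set whose support function, denoted by $\bar\sigma(x;h)$, is the expected support function of $\mathcal D(x,\xi)$. For an open ball $O\subset U$, put

$$s(O,\delta,h;\xi):=\sup\{gh:\ g\in\mathcal G(x',\xi,\mu),\ x'\in O,\ 0<\mu<\delta\}.$$

The support function of $\mathcal G$ is Borel. Indeed, it is $\nabla_xf\,h$ plus a maximum of Clarke directional derivatives over the finitely many extreme points of $\partial\Pi(\tilde z)$. Hence $s$ is measurable for the completed distribution of $\xi$. By dominated convergence,

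$$\mathbb E[s(O,\delta,h;\xi)]\to\bar\sigma(x;h)\quad\text{as $O\ni x$ shrinks to $x$ and $\delta\downarrow0$.}\tag{7}$$

**Proposition 3.3.** *Under Assumption 3.1, $V$ is Lipschitz on $U$ and $\partial V(x)\subset\mathbb E[\mathcal D(x,\xi)]$. Every local minimizer of (1) is $\mathcal D$-stationary. At a regular point, $V$ is strictly differentiable and (6) reads $0\in\nabla V(x)+\mathcal N_{\mathcal X}(x)$.*

*Proof.* By Lebourg's mean value theorem, $\tilde v(\cdot,\xi,\mu)$ is $\kappa(\xi)$-Lipschitz. For $x',x'+th\in O$, $t>0$, and $\mu<\delta$, the same theorem gives

$$\tilde v(x'+th,\xi,\mu)-\tilde v(x',\xi,\mu)\le t\,s(O,\delta,h;\xi).$$

Let $\mu\downarrow0$ and take expectations. Then $V$ is Lipschitz, and by (7) its Clarke directional derivative at $x$ is at most $\bar\sigma(x;h)$. This proves the inclusion. The other claims follow from [4, Propositions 2.2.4 and 2.4.3]. ∎

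*Remark 3.4.* Consider (3) with $F$ of class $C^1$. Suppose, as in [9], that $\tilde z$ is Lipschitz in $x$ uniformly in $\mu$ and that $\Lambda^{\rm reg}$ is bounded. Passing to the limit in $\nabla_yf\,\Gamma+\lambda\nabla_zR=0$ shows that (6) implies the generalized KKT condition [9, (43)].

It is essential that $x'$ and $\mu$ move together in Definition 3.2. Take $\Upsilon=\mathbb R$, $\mathcal X=[-1,1]$, $f=y+x/2$, and

$$R=z-\max\{0,\mu-|x-2\mu|\}.$$

The local minimizers $3\mu$ tend to $0$, which is not regular, and $V'(0)=1/2$. This $R$ satisfies the pointwise consistency condition [9, Definition 2.1(iii)], yet the generalized KKT condition fails at $0$. That consistency condition must therefore be read as a joint limit in [9, Theorem 4.1(ii)].

### 3.2. Regular points

**Assumption 3.5.** For some subvector $\eta$ of $\xi$, possibly empty,

$$\tilde z(x,\xi,\mu)=\zeta(\Phi(x,\xi),\eta,\mu).$$

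Here $\Phi$ is a $C^1$ mapping on the whole space that takes $U\times\Xi$ into an open set $W\subset\mathbb R^l$. The mapping $\zeta(u,\eta,\mu)$ is definable and is locally Lipschitz in $u\in W$.

Call $(u,\eta)$ *good* if there is a pair $(\bar y,\bar J)$ such that, with $\zeta=\zeta(u',\eta,\mu)$,

$$\Pi(\zeta)\to\bar y,\qquad\mathbb D\big(\partial\Pi(\zeta)\,\partial_u\zeta,\{\bar J\}\big)\to0\qquad\text{as }u'\to u,\ \mu\downarrow0.$$

The next lemma is a variant of the generic gradient consistency established in [14]. It needs no uniform Lipschitz bound in $u$.

**Lemma 3.6.** *The pairs $(u,\eta)$ that are not good, although $\zeta(u,\eta,\mu)$ converges as $\mu\downarrow0$, form a definable set. Each of its $\eta$-sections has Lebesgue measure zero.*

**Proposition 3.7.** *Let Assumption 3.1 hold.*

(i) *If $\tilde z$ is definable, then almost every $x\in U$ is regular, whatever the distribution of $\xi$.*

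(ii) *If Assumption 3.5 holds and $\Phi(x,\xi)$ has a conditional density given $\eta$, then $x$ is regular.*

*Proof.* Put

$$\Psi(x,\xi,y,J):=\nabla_xf(x,y,\xi)+\nabla_yf(x,y,\xi)\,J\,\nabla_x\Phi(x,\xi).$$

By the chain rules [4, Theorems 2.3.10 and 2.6.6],

$$\mathcal G(x,\xi,\mu)\subset\operatorname{conv}\{\Psi(x,\xi,\Pi(\zeta),J):J\in\partial\Pi(\zeta)\,\partial_u\zeta\}.\tag{8}$$

Hence $\mathcal D(x,\xi)=\{\Psi(x,\xi,\bar y,\bar J)\}$ whenever $(\Phi(x,\xi),\eta)$ is good. Part (ii) follows from Lemma 3.6 by conditioning on $\eta$. For part (i), take $\Phi=x$ and $\eta=\xi$, and apply Fubini's theorem. ∎

## 4. Sample average approximations

Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, the regularized SAA program is

$$\min_{x\in\mathcal X}\ V_{N,\mu}(x):=\frac1N\sum_{j=1}^N\tilde v(x,\xi^j,\mu).\tag{9}$$

We call $x\in\mathcal X$ *$\varepsilon$-stationary* for (9) if

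$$\operatorname{dist}\Big(0,\ \frac1N\sum_{j=1}^N\mathcal G(x,\xi^j,\mu)+\mathcal N_{\mathcal X}(x)\Big)\le\varepsilon,$$

and *stationary* if this holds with $\varepsilon=0$. Local minimizers are stationary.

**Theorem 4.1.** *Let Assumption 3.1 hold. On a single event of probability 1, the following statements hold for all sequences $\mu_N\to0$ and $\varepsilon_N\to0$ and all $\varepsilon_N$-stationary points $x_N$ of (9) with $\mu=\mu_N$.*

(i) *Every accumulation point $x^*$ of $\{x_N\}$ is $\mathcal D$-stationary.*

(ii) *If $x^*$ is regular, then $0\in\nabla V(x^*)+\mathcal N_{\mathcal X}(x^*)$. In particular, this holds for every accumulation point if Assumption 3.5 holds and $\Phi(x,\xi)$ has a conditional density given $\eta$ for each $x\in\mathcal X$.*

*Proof.* Part (i). We use the standard envelope argument; compare [15]. W.p.1 the strong law holds simultaneously for $\kappa$ and for all functions $s(O,\delta,h;\cdot)$ with rational data. Fix such a sample sequence.

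Choose $g_N\in N^{-1}\sum_j\mathcal G(x_N,\xi^j,\mu_N)$ with $\operatorname{dist}(-g_N,\mathcal N_{\mathcal X}(x_N))\le\varepsilon_N$. These vectors are bounded. Along a subsequence $(x_N,g_N)\to(x^*,g)$, and then $-g\in\mathcal N_{\mathcal X}(x^*)$.

For rational $O\ni x^*$, $\delta$, and $h$, we eventually have $g_Nh\le N^{-1}\sum_js(O,\delta,h;\xi^j)$ along this subsequence. Hence $gh\le\mathbb E[s(O,\delta,h;\xi)]$, and (7) gives $gh\le\bar\sigma(x^*;h)$. By continuity this holds for all $h$, so $g\in\mathbb E[\mathcal D(x^*,\xi)]$.

Part (ii). Combine part (i) with Propositions 3.3 and 3.7. ∎

Since the event does not depend on $\{\mu_N\}$, the parameters may be chosen after the sample is seen. The next estimate has the same uniformity.

**Theorem 4.2.** *Let Assumption 3.1 hold with constant $\kappa$ and compact $\Xi$. Let Assumption 3.5 hold with $\eta$ empty, and let $f$, $\Phi$, and $\zeta$ be semialgebraic. Suppose that $\Phi(x,\xi)$ has a density bounded uniformly in $x\in\mathcal X$. Then there are $C,\theta>0$ such that, for each $N$ and $t>0$, with probability at least $1-e^{-t^2}$,*

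$$\operatorname{dist}\big(0,\nabla V(x)+\mathcal N_{\mathcal X}(x)\big)\le\varepsilon+\frac{C(1+t)}{\sqrt N}+C\mu^\theta$$

*for all $\mu\in(0,\mu_0)$, all $\varepsilon\ge0$, and all $\varepsilon$-stationary points $x$ of (9).*

*Proof.* Let $\sigma(x,\mu,h;\xi)$ be the support function of $\mathcal G(x,\xi,\mu)$, with $x\in\mathcal X$ and $\|h\|=1$. These functions of $\xi$ are bounded by $\kappa$ and belong to one semialgebraic family. They therefore form a VC-subgraph class [7].

Let $\Delta_N$ be the supremum over this class of the absolute difference between sample mean and expectation. By [19, Theorems 2.6.7 and 2.14.1], $\mathbb E[\Delta_N]\le CN^{-1/2}$. The bounded differences inequality gives $\Delta_N\le C(1+t)N^{-1/2}$ with the stated probability.

We next estimate the bias. Let $Q$ be the set of good points and $Q'$ the set of points at which $\zeta$ converges. Let $Z$ be the union of the boundary of $Q$ and the closure of $Q'\setminus Q$. By Lemma 3.6, $Z$ is a closed semialgebraic set of dimension less than $l$. Fix a closed ball $B\supset\Phi(\mathcal X\times\Xi)$. The sets

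$$Q_\delta:=\{u\in Q\cap B:\operatorname{dist}(u,Z)\ge\delta\}$$

are compact. The $\delta$-neighborhood of $Z$ in $B$ has volume $O(\delta)$, because $Z$ lies in an algebraic hypersurface [21]. Since $\Phi(x,\xi)\in Q'$, the probability that $\Phi(x,\xi)\notin Q_\delta$ is $O(\delta)$, uniformly in $x$.

For $u\in Q$, let $e(u,\mu)$ be the maximum of

$$\|\Psi(x,\xi,\Pi(\zeta),J)-\Psi(x,\xi,\bar y(u),\bar J(u))\|,\qquad\zeta=\zeta(u,\mu),$$

over $J\in\partial\Pi(\zeta)\,\partial_u\zeta$ and $(x,\xi)$ in a fixed closed ball containing $\mathcal X\times\Xi$. The limit at a good point is a joint limit, so $e(\cdot,\mu)\to0$ uniformly on compact subsets of $Q$. Thus

$$\nu(\delta):=\sup\{\nu\le\mu_0:\ e\le\delta\text{ on }Q_\delta\times(0,\nu)\}$$

is a positive semialgebraic function. Consequently $\nu(\delta)>\delta^r$ for some $r>0$ and all small $\delta$. Taking $\delta=\mu^{1/r}$ and using (8), we obtain

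$$\mathbb E[\sigma(x,\mu,h;\xi)]\le\nabla V(x)h+C\mu^{1/r}.$$

After enlarging $C$, this holds for all $\mu<\mu_0$. Every $g\in N^{-1}\sum_j\mathcal G(x,\xi^j,\mu)$ therefore satisfies $\|g-\nabla V(x)\|\le\Delta_N+C\mu^{1/r}$, and the conclusion follows. ∎

The exponent $\theta$ is not explicit. However, the sampling term does not involve $\mu$. Exact stationary points therefore have a residual of order $N^{-1/2}$ in probability whenever $\mu_N$ decreases fast enough.

## 5. Applications to SMPECs

In this section $R$ is the scheme (3), with $\mu_0\le\min_i(b_i-a_i)/4$.

### 5.1. Convergence under stability

**Theorem 5.1.** *Let $F$ be continuous and a $P_0$-function of $y$, and let $F(\cdot,\cdot,\xi)$ be $L(\xi)$-stable on $U\times\Upsilon$. Suppose that $\tilde z$ converges on $U\times\Xi$ as $\mu\downarrow0$, as it does in the cases of Lemma 2.3(ii), and that $V$ is finite at some point. Suppose also that*

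$$\|\nabla_xf\|+L(\xi)\|\nabla_yf\|,$$

*evaluated at $(x,\Pi(\tilde z),\xi)$, has an integrable bound independent of $(x,\mu)$. Then Assumption 3.1 holds, and hence so do the conclusions of Theorem 4.1.*

*Assumption 3.5 also holds if $F(x,y,\xi)=G(\Phi(x,\xi),y,\eta)$, where $\Phi$ is $C^1$ and $G$ is definable, $C^1$, and a $P_0$-function of $y$.*

*Proof.* By Theorem 2.5, $\tilde p$ is $L(\xi)$-Lipschitz in $x$. Hence $\tilde z=p_\mu^{-1}(\tilde p)$ is locally Lipschitz, and $\partial_x\tilde z=\Theta^{-1}\partial_x\tilde p$ with $\Theta:=\nabla p_\mu(\tilde z)$.

Let $\Gamma\in\partial\Pi(\tilde z)$. This matrix is diagonal with entries in $[0,1]$. If $\Gamma_{ii}\ne0$, then $\tilde z_i\in[a_i,b_i]$, and one endpoint is at distance at least $2\mu$ from $\tilde z_i$. Therefore

$$\Theta_{ii}\ge\phi'(2\mu)-\phi'(0)=\frac1{2\sqrt2}>\frac13.$$

It follows that $\|\Gamma Z\|\le3L(\xi)$ for all $Z\in\partial_x\tilde z$, which gives the bound on $\mathcal G$.

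For the last claim, let $\zeta$ be the regularized solution associated with $G$. It is definable by (D1) and is $C^1$ in $u$ by Lemma 2.3. ∎

To see what has been gained, let $F$ be $C^1$ and fix $(x,\xi)$. Suppose that $\nabla_yF\,d=0$ at $y=y(x,\xi)$, where $d$ is supported on coordinates with $a_i<y_i<b_i$. Then $\nabla_zR\,d\to0$ as $\mu\downarrow0$, while $\nabla_yf\,d=-\lambda\nabla_zR\,d$ for $\lambda\in\Lambda^{\rm reg}$ and small $\mu$. Bounded multipliers thus force $\nabla_yf\,d=0$. Theorem 5.1 places no such restriction on $f$.

*Example 5.2.* Examples 5.5 and 6.1 of [9] use $F=(0,\,y_1+y_2+x+\xi-1)$ on $\mathbb R_+^2$, with bounded $\xi$. For $S=\{1\}$, $\{2\}$, and $\{1,2\}$, system (5) is solved by $0$, $-h$, and $(0,-h)$, respectively. So $F$ is 1-stable. As computed in [9],

$$\tilde z_1=\sqrt{\frac{\mu}{1+\mu}},\qquad\tilde z_2=\frac{1-x-\xi}{1+\mu}-\tilde z_1.$$

For the test objective $f=x^2+y_2^2$, the first multiplier equals $\max\{\tilde z_2,0\}/(\mu+\mu^2)$. It is unbounded whenever $x+\xi<1$. Nevertheless, Theorem 5.1 gives classical stationarity for every $C^1$ objective as soon as $\xi$ has a density. Theorem 4.2 applies to the test problem itself.

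*Example 5.3.* Let $F=A^Tg(x,Ay,\xi)+c(\xi)$. Suppose that $g$ is $C^1$, is strongly monotone with modulus $\alpha$ in its second argument, and satisfies $\|\nabla_xg\|\le\gamma$. This form arises when costs depend only on aggregates $Ay$, such as link flows.

Let $\hat A$ consist of the columns of $A$ in $S$. Then $M_{SS}$ has the kernel of $\hat A$ and the range of $\hat A^T$, so (5) has a solution $d\perp\ker\hat A$. Multiplying (5) by $d^T$ gives $\alpha\|\hat Ad\|\le\gamma\|h\|$. Thus $F$ is $L$-stable with $L=(\gamma/\alpha)\max_S\|\hat A^\dagger\|$, whatever the rank of $A$.

### 5.2. Necessity of stability

Let $G:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$. We say that (1) is *generated by $G$* if $\Upsilon$ is bounded and

$$F(x,y,\xi)=G(x-\xi',\,y+\eta')+\eta''.$$

Here $\xi=(\xi',\eta)$ is a bounded random vector, $\eta=(\eta',\eta'')$, and $\xi'$ has a conditional density given $\eta$. The objective $f$ and the set $\mathcal X$ are arbitrary, subject to the standing assumptions.

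**Theorem 5.4.** *Let $G(u,y)$ be definable, $C^1$, and a $P_0$-function of $y$. The following are equivalent:*

(a) *On each product of an open ball and a bounded box, $G$ is $L$-stable for some $L$.*

(b) *On each bounded set there is an $L$ such that all systems (5), with $M=\nabla_yG$ and $K=\nabla_uG$, have solutions with $\|d\|\le L\|h\|$.*

(c) *In every program generated by $G$, $V$ is differentiable on $\mathcal X$. Moreover, w.p.1 and for every sequence $\mu_N\to0$, all accumulation points $x^*$ of stationary points of (9) satisfy $0\in\nabla V(x^*)+\mathcal N_{\mathcal X}(x^*)$.*

*If these conditions fail, then $G$ generates a program in which $f$ is linear and $\mathcal X$ is a segment along which $V$ increases with slope at least $1/3$. For this program there are deterministic numbers $\bar\mu_N>0$ such that, w.p.1, whenever $0<\mu_N\le\bar\mu_N$, every point of $\mathcal X$ is a limit of local minimizers of (9).*

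For an affine mapping $G=My+Ku+q$, condition (b) says that $\operatorname{range}K_S\subset\operatorname{range}M_{SS}$ for every $S$.

Let $y(u,\eta)$ denote the solution selected by (3) for the mapping $G(u,\cdot+\eta')+\eta''$ on a bounded box. It exists by Lemma 2.3 and is definable. The proof of necessity rests on the following lemma.

**Lemma 5.5.** *Let $G$ be as in Theorem 5.4, and suppose that (b) fails. Then there are a box $\Upsilon\subset[-1,1]^n$, a unit vector $h$, an index $i$, a sign $\varsigma$, a bounded sequence $(u^k,\eta^k)$, and numbers $\delta_k\in(0,1/k)$ with the following property. For each $k\ge1$, $y(\cdot,\eta^k)$ is continuous at $u^k\pm\delta_kh$, and*

$$\varsigma\,\big[y_i(u^k+\delta_kh,\eta^k)-y_i(u^k-\delta_kh,\eta^k)\big]<-2k\delta_k.\tag{10}$$

*Proof of Theorem 5.4.* Theorem 2.5 gives (a)⇔(b). Under (b), take $U$ bounded and $\Xi$ compact. A generated program is then $L$-stable with a constant $L$, and $\nabla f$ is bounded on $U\times\Upsilon\times\Xi$. Theorem 5.1 and Proposition 3.7 apply with $\Phi=x-\xi'$, and (c) follows.

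It remains to prove the last assertion of the theorem, which contradicts (c). Suppose that (b) fails, and take the objects of Lemma 5.5.

*Step 1: the program.* Choose $r_k\in(0,1)$ so that (10) persists when $u^k$ is replaced by $u^k+w$ with $\|w\|\le r_k$. Now let $k$ be a random positive integer with $P(k\ge r)=r^{-1/8}$ for $r\in\mathbb N$. Given $k$, let $w$ be uniform on the ball of radius $r_k$. Let $\tau$ be uniform on $[-1,2]$ and independent of $(k,w)$. Set

$$\xi':=\tau h-u^k-w,\quad\eta:=\eta^k,\quad f:=h^Tx+\varsigma y_i,\quad\mathcal X:=\{th:0\le t\le1\}.$$

This program is generated by $G$. We identify $th$ with $t$. The integrand is then $t+\psi(t-\tau)$, where

$$\psi(s):=\varsigma\,y_i(u^k+w+sh,\eta^k).$$

We have $|\psi|\le1$. By (D2), the total variation of $\psi$ on $\mathbb R$ is at most a deterministic constant $C_0$. Finally,

$$V(t)=t+\frac13\,\mathbb E\int_{t-2}^{t+1}\psi(s)\,ds,$$

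so $V$ increases with slope at least $1/3$.

*Step 2: descents of the sample average.* Index the sample by $j$, and put

$$V_N(t):=t+\frac1N\sum_{j=1}^N\psi_j(t-\tau_j),\qquad t_j^\pm:=\tau_j\pm\delta_{k_j},$$

$$Y_j:=\sum_{j'\le N,\ j'\ne j}\frac{|\psi_{j'}(t_j^+-\tau_{j'})-\psi_{j'}(t_j^--\tau_{j'})|}{t_j^+-t_j^-}.$$

The variation bound gives $\int_{\mathbb R}|\psi(s+a)-\psi(s)|\,ds\le C_0a$ for $a>0$. Integrating over each $\tau_{j'}$ yields $\mathbb E[Y_j]\le NC_0/3$. By Markov's inequality,

$$P\Big(\max_{j\le N}Y_j>N^4/2\Big)\le C_0N^{-2}.$$

Let $I\subset(0,1)$ be an interval with rational endpoints. The probability that no $j\le N$ has both $k_j\ge N^4$ and $\tau_j$ in the middle third of $I$ is at most $\exp(-|I|\sqrt N/9)$.

Both bounds are summable in $N$. By the Borel–Cantelli lemma and (10), w.p.1, for every such $I$ and all large $N$ there is a $j$ with $t_j^\pm\in I$ and

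$$N\,\frac{V_N(t_j^+)-V_N(t_j^-)}{t_j^+-t_j^-}\le N-N^4+\frac{N^4}2<0.$$

In addition, the strong law shows that w.p.1, for all rational $t<t'$ in $[0,1]$, we eventually have $V_N(t)<V_N(t')$.

*Step 3: the regularized programs.* Let $\mathcal T_N$ consist of the points $t_j^\pm\in[0,1]$ with $j\le N$ and the first $N$ rationals in an enumeration of $\mathbb Q\cap[0,1]$. As $\mu\downarrow0$, $V_{N,\mu}\to V_N$ pointwise. Hence there is a positive random variable $\mu_N^*$ such that, for $\mu<\mu_N^*$, all strict inequalities between values of $V_N$ on $\mathcal T_N$ also hold for $V_{N,\mu}$.

Choose $\bar\mu_N\in(0,1/N)$ with $P(\mu^*_N\le\bar\mu_N)\le2^{-N}$. Then w.p.1 $\bar\mu_N<\mu_N^*$ for all large $N$. If $\mu_N\le\bar\mu_N$, Step 2 shows that each open subinterval of $[0,1]$ contains, for all large $N$, points $t_1<t_2<t_3<t_4$ with

$$V_{N,\mu_N}(t_1)>V_{N,\mu_N}(t_2),\qquad V_{N,\mu_N}(t_3)<V_{N,\mu_N}(t_4).$$

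The continuous function $V_{N,\mu_N}$ attains its minimum over $[t_1,t_4]$ in the interior. Every open subinterval therefore contains a local minimizer for all large $N$, as claimed. ∎

## Appendix

*Proof of Lemma 2.3.* Part (i). Since $F$ is a $P_0$-function and each $\beta_i$ is strictly increasing, $R$ is injective in $z$.

We next adapt the argument of [9, Lemma 5.2]. Let $\|z^k\|\to\infty$ while $(x^k,\xi^k,\mu^k)$ converges to a point with $\mu>0$. After passing to a subsequence, $|z_i^k|\to\infty$ for $i$ in a set $I$, and the other coordinates are bounded. Let $w^k$ be $z^k$ with the coordinates in $I$ set to zero.

By the $P_0$ property, for some $i\in I$ the difference $F_i(p_{\mu^k}(z^k))-F_i(p_{\mu^k}(w^k))$ is zero or has the sign of $z_i^k$. Since $z_i-p_{\mu,i}(z)$ is nondecreasing, it follows that $|R_i(z^k)-R_i(w^k)|\ge\mu^k|z_i^k|$. As $R(w^k)$ is bounded, $\|R(z^k)\|\to\infty$.

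The range of $R$ in $z$ is therefore closed. It is open by invariance of domain, so it is $\mathbb R^n$. The same estimate shows that $\tilde z$ is locally bounded, and uniqueness then gives continuity. Differentiability follows from (4), Lemma 2.1, and the implicit function theorem.

Part (ii). We have $\tilde z=(\tilde p-F(x,\tilde p,\xi))/(1+\mu)$. In the first case $\tilde z$ is thus bounded and definable in $\mu$, and (D2) applies.

In the monotone case let $y$ solve (2), and write $z=\tilde z$ and $p=\tilde p$. For finite endpoints, $p_i-a_i\le\phi(z_i-a_i)$ and $b_i-p_i\le\phi(b_i-z_i)$. Since $\phi(s)\phi(-s)=\mu^2$,

$$(p_i-z_i)(p_i-y_i)\le\phi(a_i-z_i)(p_i-a_i)+\phi(z_i-b_i)(b_i-p_i)\le2\mu^2,$$

where terms with an infinite endpoint are omitted. Monotonicity gives $F(p)^T(p-y)\ge0$, and (3) gives $F(p)=(1+\mu)(p-z)-\mu p$. Hence

$$p^T(p-y)\le2n\mu(1+\mu).$$

So $p$ is bounded, and its accumulation points are solutions of least norm. The solution set is convex, so there is only one such point. ∎

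*Proof of Lemma 3.6.* Definability follows from (D1). Fix $\eta$ and omit it.

We first show that any definable scalar function $\chi(u,\mu)$ has, for almost every $u$, a limit in $[-\infty,\infty]$ as $(u',\mu)\to(u,0)$. Replacing $\chi$ by $\chi/(1+|\chi|)$, we may assume that it is bounded. By (D2), $\chi_0(u):=\lim_{\mu\downarrow0}\chi(u,\mu)$ exists. For $k\in\mathbb N$, the function

$$\nu_k(u):=\sup\{\nu\le\mu_0:\ |\chi(u,\mu)-\chi_0(u)|\le1/k\text{ for all }\mu<\nu\}$$

is positive and definable. By (D3), $\chi_0$ and all the $\nu_k$ are continuous at almost every $u$. At such a point the joint limit equals $\chi_0(u)$.

Apply this to the components $\zeta_i$ and to their right partial derivatives $\chi_{ij}$ in $u_j$, which exist by (D2). Let $\zeta^0$ be the pointwise limit of $\zeta$ on the set where it converges. By (D1) and (D3), almost every $u$ in this set has three properties:

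- all these joint limits exist;
- $\zeta^0$ is defined and $C^1$ near $u$;
- if $\zeta^0_i(u)\in\{a_i,b_i\}$, then $\zeta_i^0$ is constant near $u$.

Fix such a $u$. If $c$ is less than the joint limit of $\chi_{ij}$, then $\zeta_i(u+te_j,\mu)-\zeta_i(u,\mu)\ge ct$ for all small $t,\mu>0$. Letting $\mu\downarrow0$ and then $t\downarrow0$ gives $\partial\zeta_i^0(u)/\partial u_j\ge c$. Together with the symmetric argument, this identifies the joint limit with that derivative.

Hence $\partial_u\zeta(u',\mu)\to\{\nabla\zeta^0(u)\}$. Row $i$ of $\partial\Pi(\zeta)\,\partial_u\zeta$ tends to $\nabla\zeta_i^0(u)$ if $a_i<\zeta_i^0(u)<b_i$, and to zero otherwise. So $u$ is good. ∎

*Proof of Lemma 5.5.* Fix $\eta$ for the moment and write $F=G(u,\cdot+\eta')+\eta''$. Let $\bar y$ be a solution at $\bar u$, and let $T$ be the set of its interior coordinates. Call $\bar y$ *nondegenerate* if $M_{TT}$ is nonsingular and $F_j\ne0$ for $j\notin T$.

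In that case $\bar z:=\bar y-F$ has no coordinate at an endpoint. So $R$ is $C^1$ in $(u,z,\mu)$ near $(\bar u,\bar z,0)$, and at this point $\det\nabla_zR=\det M_{TT}\ne0$. By the implicit function theorem and the uniqueness of $\tilde z$, the selection $y(\cdot,\eta)$ is $C^1$ near $\bar u$ and equals $\bar y$ at $\bar u$.

We distinguish two cases.

*Case (i).* For some $S$ and unit vector $h$, the vector $d=-M_{SS}^{-1}K_Sh$ is unbounded on a bounded set of points at which $M_{SS}$ is nonsingular.

Choose $i$, $\varsigma$, and points $(u^k,w^k)$ of this set at which $\varsigma d_i<-k$. Let

$$\Upsilon:=[-1,1]^S\times[0,1]^{S^c},\qquad\eta^k:=(w^k,\ \mathbf 1_{S^c}-G(u^k,w^k)).$$

Then $0$ is a nondegenerate solution at $u^k$, and the derivative of $y_S(\cdot,\eta^k)$ there in the direction $h$ is $d$. Any sufficiently small $\delta_k$ gives (10).

*Case (ii).* All these vectors are bounded on bounded sets.

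Suppose first that every system (5) is solvable at every point. Lemma 2.1, applied to $M_{SS}$, then bounds $(M_{SS}+\mu I)^{-1}K_S$ on bounded sets, uniformly in $\mu$. Letting $\mu\downarrow0$ gives (b), contrary to assumption. Hence (5) is unsolvable at some point $(\bar u,\bar w)$, for some unit vector $h$ and some $S$. Take $S$ minimal for this point and this $h$.

The row vectors $\ell$ with $\ell M_{SS}=0$ and $\ell K_Sh=1$ form a nonempty affine set. By minimality none of them has a zero entry, so the set is a single point. Thus $M_{SS}$ has corank 1, and $\operatorname{adj}M_{SS}=r\ell$ for a nonzero column $r$. Choose $i$ with $r_i\ne0$ and put $T:=S\setminus\{i\}$. Then $\det M_{TT}=r_i\ell_i\ne0$.

Moreover, $\det M_{SS}$ vanishes on a neighborhood of $(\bar u,\bar w)$. Otherwise, the bounded solutions of (5) at nearby points would accumulate at a solution.

For $(t,s)$ near $0$, set $y_i=s$ and $y_{S^c}=0$, and solve $G_T(\bar u+th,\bar w+y)=G_T(\bar u,\bar w)$ for $y_T$ by the implicit function theorem. Define

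$$g(t,s):=G_i(\bar u+th,\bar w+y)-G_i(\bar u,\bar w).$$

The derivative $\partial g/\partial s$ is the Schur complement $\det M_{SS}/\det M_{TT}$, which vanishes. So $g$ depends only on $t$, and $g(0)=0$. Multiplying the $t$-derivative of $G_S$ by $\ell$ gives $g'(0)=1/\ell_i$.

Let $\eta:=(\bar w,\mathbf 1_{S^c}-G(\bar u,\bar w))$. For a small $\rho>0$, let $\Upsilon$ have side $[-\rho,\rho]$ in coordinate $i$, sides $[-1,1]$ in $T$, and sides $[0,1]$ off $S$. For small $t\ne0$, the point $y$ with $s=-\rho\operatorname{sign}(t\ell_i)$ is a nondegenerate solution at $\bar u+th$. Hence the selection is continuous there, and its $i$th coordinate equals $s$. The lemma follows with $u^k=\bar u$, $\eta^k=\eta$, $\varsigma=\operatorname{sign}\ell_i$, and sufficiently small $\delta_k<\rho/k$. ∎
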